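# The price of compactness in reduced RLT relaxations of quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compact reduced RLT relaxation of a quadratic program with $n$ bounded variables and $m$ independent linear equations omits the McCormick inequalities indexed by a basis of the companion system. We ask by what factor this weakens the guarantee on the linearization error, when the basis is chosen as well as possible from the equations and the bounds. For bases derived from a basis of the constraint matrix, the worst-case factor is $(n-m)^2$. For general bases we prove that it is $\Theta(n)$ if $m=1$, and $n^{\gamma_m+o(1)}$ for each fixed $m\ge2$, where $\gamma_m=\frac32-\frac1{4\lceil m/2\rceil+2}$.

**Keywords:** quadratic, nonconvex, convex relaxation, RLT, companion system, rigidity.

## 1 Introduction

We consider nonconvex programs of the form

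$$\min\{f(x)\mid Ax=b,\ x^L\le x\le x^U\},\tag{1}$$

where $f$ is quadratic, $A$ is an $m\times n$ matrix of rank $m<n$, and $x^L<x^U$.

The Reformulation-Linearization Technique (RLT) [1] replaces each product $x_ix_j$ by a variable $w_{ij}$, constrained by the McCormick inequalities [2] and by the linearized products of $Ax=b$ with the variables. Liberti [3] showed that these equations make some identities $w_{ij}=x_ix_j$ redundant, namely those indexed by any basis of a homogeneous *companion system*. This is the reduced RLT (rRLT). Cafieri, Hansen, Létocart, Liberti and Messine [4] drop the inequalities of the basic products, choosing the basis greedily by convexity gap. In their experiments the resulting compact relaxation, rRLT-C, is almost as tight as the full one. Sherali, Dalkiran and Liberti [5] obtain a reduction from a basis of $A$ instead, and [4] regards the two treatments as essentially the same.

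We ask how much accuracy rRLT-C must give up, and whether the larger supply of bases of the companion system helps. We measure a basis by its *loss*, the factor by which it weakens the bound on $|w_{ij}-x_ix_j|$. We know of no earlier analysis of this quantity. The filtering rules of [6] come with convergence guarantees, the bounds of [7] compare the McCormick relaxation with the convex hull, and [8] shows by example that the RLT bound depends on the formulation. The classical maximum-determinant argument, familiar from barycentric spanners [9], gives a loss of order $(n-m)^2$, whether it is applied to $A$ or to the companion system.

Our main result determines the exponent of the best loss in the worst case, for every fixed $m$. It is $1$ for $m=1$, and for $m\ge2$ it is

$$\gamma_m=\frac{3D+1}{2D+1},\qquad D=\lceil m/2\rceil .\tag{2}$$

The upper bound holds for every matrix and every box, and the lower bound holds for every basis of an explicit instance. Bases of $A$ cannot guarantee less than $(n-m)^2$. For fixed $m$, the companion system therefore improves the worst case by a factor growing faster than $\sqrt n$.

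Three ideas are borrowed. We treat the companion matrix as a rigidity matrix, as Singer and Cucuringu [10] do for the same matrix in Gram matrix completion. The centroid argument in the lower bound comes from spanning tree congestion [11]. The averaging network in the upper bound adapts dimension exchange on the hypercube [12].

We write $|\cdot|$ for the maximum norm and $e_c$ for the $c$-th unit vector of $\mathbb R^m$. The constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $m$.

Sect. 2 defines the loss and states the main theorem. Sect. 3 gives the lower bound and Sect. 4 the upper bound. Sect. 5 compares the guarantees. Proofs are in the appendix.

## 2 The loss of a basis

Let $\mathcal M$ be the set of unordered pairs $ij$ with $i,j\le n$, including the pairs $ii$. Let $\bar x$ be the centre of the box, let $h_j=(x_j^U-x_j^L)/2$, and let $a_j$ be $h_j$ times column $j$ of $A$. If $Ax=b$ and the symmetric matrix $w$ satisfies the rRLT equations $Aw=bx^\top$, then the scaled errors $z_{ij}=(w_{ij}-x_ix_j)/(h_ih_j)$ solve the companion system

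$$\forall i\le n\qquad\sum_{j\le n}a_jz_{ij}=0.\tag{3}$$

Its solutions are the symmetric matrices whose columns lie in a space of dimension $n-m$. Its rank is therefore $\binom{n+1}2-\binom{n-m+1}2=mn-\binom m2$.

A *basis* is a set $B\subseteq\mathcal M$ indexing a maximal independent set of columns of (3), and $N=\mathcal M\smallsetminus B$. The rRLT-C relaxation consists of the constraints of (1), the rRLT equations, and the McCormick inequalities of the pairs in $N$. The full relaxation has these inequalities for all pairs.

**Definition 2.1.** *The loss of $B$ is*

$$\kappa(B)=\max\{|z|\ :\ z\text{ solves (3) and }|z_J|\le1\text{ for all }J\in N\}.$$

*We let $\kappa_m(n)$ be the supremum of $\min_B\kappa(B)$ over all $m\times n$ matrices of rank $m$ and all boxes.*

**Proposition 2.2.** *All points of the full relaxation satisfy $|z|\le1$, and all points of rRLT-C satisfy $|z|\le\kappa(B)$. If $A\bar x=b$, both bounds are attained. In that case, for some objective $\pm(x_i-\bar x_i)(x_j-\bar x_j)$, the rRLT-C bound lies at least $(\kappa(B)-1)h_ih_j$ below the full bound.*

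In particular, if $f$ has quadratic coefficients $f_{ij}$, the rRLT-C bound is within $\kappa(B)\sum_{ij\in\mathcal M}|f_{ij}|h_ih_j$ of the optimum of (1).

**Theorem 2.3.** *We have $(n-2)/4\le\kappa_1(n)\le6n$. For every $m\ge2$ and $\theta>0$ there are constants $c_m,C_{m,\theta}>0$ such that, for all $n>m$,*

$$c_m\,n^{\gamma_m}\le\kappa_m(n)\le C_{m,\theta}\,n^{\gamma_m+\theta}.$$

### 2.1 Bases derived from the constraint matrix

If $I$ indexes a column basis of $A$, we call $B_I=\{ij\mid i\in I,\ j\le n\}$ a *pivot basis*. It retains the products of the nonbasic variables, as in [5].

**Proposition 2.4.** *Every instance has a pivot basis of loss at most $(n-m)^2$. For some instances, all pivot bases have exactly this loss.*

*Example 2.5.* Take the equation $\sum_jx_j=0$, with $h_1=2$ and $h_j=1$ for $j>1$. The convexity gaps of [4] are $(2h_i)^3/6$ for squares and $(2h_i)^2(2h_j)^2/6$ for bilinear terms. The $n$ largest belong to the pairs $1j$. The greedy rule thus returns $B_{\{1\}}$, whose loss is $(n-1)^2/4$ for $n\ge3$. The basis $\{11,\dots,nn\}$ has loss $n$.

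### 2.2 A dual description

A *displacement* is a tuple $u=(u_1,\dots,u_n)$ of vectors in $\mathbb R^m$. Used as multipliers in (3), it gives $z_J$ the coefficient $s_J=s_J(u)$, called the *strain*:

$$s_{ij}=\langle u_i,a_j\rangle+\langle u_j,a_i\rangle\quad(i\ne j),\qquad s_{ii}=\langle u_i,a_i\rangle.$$

A *rigid motion* is a displacement $u_i=Sa_i$ with $S$ skew-symmetric. All its strains vanish. We write $s_B$ for the restriction of $s$ to $B$.

**Lemma 2.6.** *If $B$ is a basis, then $\|s\|_1\le2\kappa(B)\|s_B\|_1$ for all $u$. Conversely, if $B$ has $mn-\binom m2$ elements and $\|s\|_1\le C\|s_B\|_1$ for all $u$, then $B$ is a basis and $\kappa(B)\le C$.*

In Sects. 3 and 4 we assume $m\ge2$ and, for a large integer $g$, put

$$K=g^D,\qquad k=g^{D+1}.$$

## 3 Instances without a good basis

Let $\nu=kK$ and $n=m\nu$, and take the box $[-1,1]^n$. Divide the indices into clusters $C_1,\dots,C_m$ of size $\nu$. For $j\in C_c$ set

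$$a_j=e_c+t_j/K,\qquad t_{jc}=0,\qquad t_{jd}\in\{1/g,2/g,\dots,1\}\quad(d\ne c),\tag{4}$$

using each of the $g^{m-1}$ possible vectors $t_j$ equally often. This is possible because $m-1\le2D+1$.

Fix a basis $B$. A *stress* is a symmetric matrix $\omega$ supported on $B$. Its *force* at $i$ is $F_i=\sum_j\omega_{ij}a_j$.

**Lemma 3.1.** *There is $\varepsilon\lesssim\kappa(B)/(nK)$ such that every stress satisfies*

$$|\omega|\le\varepsilon K\max_i|F_i|.\tag{5}$$

Let $G_{cd}$ be the graph on $C_c\cup C_d$ formed by the pairs of $B$ with one end in $C_c$ and the other in $C_d$. Incidence matrices are unsigned, and a loop has a single entry $1$. The *branches* at a vertex of a tree are the components left by deleting it. A *centroid* is a vertex none of whose branches has more than half of the vertices. Every tree has one.

**Lemma 3.2.** *Suppose (5) holds with $\varepsilon<1/4$. Then each $G_{cc}$ has a square nonsingular incidence matrix. Each $G_{cd}$ with $c\ne d$ is a tree, and the branches at its centroids have at most $2\varepsilon K$ vertices.*

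A centroid thus has many more than $k$ neighbours. We show that one centroid is sensitive to $D$ coordinates of its neighbours' columns, whereas only $k$ columns of a cluster agree in those coordinates.

**Proposition 3.3.** *For large $g$, every basis of the instance (4) has $\kappa(B)\gtrsim nK\asymp n^{\gamma_m}$.*

## 4 Constructing a good basis

Now take any instance. Fix $0<\theta<1$ and let $n$ be large in terms of $m$ and $\theta$. Let $g$ be the largest power of two with $kK\le n^{1-\theta}$, and put

$$L=\lceil\log_2n\rceil,\qquad\eta=L^{-9}.$$

We build $k$ small rigid bodies that are forced to move together, and attach a $1/k$ share of the columns to each. Where many columns are almost parallel, the bodies are tied directly to a common root. Where the columns are spread out, we use them to average the motions of different bodies.

### 4.1 Clusters

Applying one invertible linear map to all the $a_j$ does not change the solutions of (3).

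**Lemma 4.1.** *After such a map, $\sum_j|a_j|\lesssim n$ and $\max_j|a_j|\lesssim K$. Moreover, there are disjoint index sets $C_1,\dots,C_m$ and numbers $1\le\mu_c\le K$, $0\le\delta_c\le\eta$ such that each $j\in C_c$ satisfies*

$$a_j=\alpha_j\hat a_j,\qquad\alpha_j\asymp\mu_c,\qquad\hat a_{jc}=1,\qquad|\hat a_j-e_c|\lesssim\delta_c.$$

*Each label $c$ is of one of two kinds.*

1. *Heavy: $C_c$ consists of one column, equal to $Ke_c$, and $\mu_c=K$, $\delta_c=0$.*
2. *Light: $C_c$ has at least $n^{1-\theta/2}/\mu_c$ elements. If $\mu_c\delta_c>\eta/K$, every subset containing at least half of $C_c$ has elements $i_0,i_1,i_2$ with $\hat a_{i_1q}<\hat a_{i_0q}<\hat a_{i_2q}$ for some $q\ne c$, both gaps being $\gtrsim\delta_c/L$.*

A light label is *thin* if $\mu_c\delta_c\le\eta/K$. A triple as in item 2 is *separated in coordinate $q$*. Its *ratio* $\lambda'$ is defined by $\hat a_{i_0q}=(1-\lambda')\hat a_{i_1q}+\lambda'\hat a_{i_2q}$, so $\min(\lambda',1-\lambda')\gtrsim1/L$.

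### 4.2 Columns close to a subspace

Orient the complete graph on the light labels so that one label is a sink and the others form a tournament that is as regular as possible. Every label except the sink then has in-degree at most $\lceil(m-2)/2\rceil=D-1$. With fewer than two light labels there are no arcs.

An arc $\pi=(c,d)$ is *direct* if $d$ is thin, and *mixed* otherwise. Put

$$(n_\pi,\rho_\pi)=\begin{cases}(kL^5,\ \eta/k)&\text{if }\pi\text{ is direct,}\\(gL,\ \delta_d/g)&\text{if }\pi\text{ is mixed.}\end{cases}$$

Given a vector $\bar a_\pi\in\{\hat a_j\mid j\in C_d\}$ for each arc $\pi=(c,d)$, let $U_c$ be the span of the $\bar a_\pi$ with $\pi$ leaving $c$ and of the $e_q$ with $q$ heavy.

**Lemma 4.2.** *The $\bar a_\pi$ can be chosen so that, for each arc $\pi=(c,d)$, at least $n_\pi$ indices $j\in C_d$ satisfy $\operatorname{dist}(\hat a_j,U_c)\lesssim\rho_\pi$.*

We call these indices the *sensors* of $\pi$.

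### 4.3 An averaging network

The network has layers $\ell=0,1,\dots$. The nodes of a layer are the binary strings of a given length, and layer $0$ has $g$ nodes. Each later node has a first and a second parent in the preceding layer.

- In a *mixing step* at a given bit position, the length is unchanged. The first parent is the same string, and the second has that bit flipped.
- In a *doubling step*, the length grows by one. Both parents are the string without its last bit.

A round consists of $L^2$ mixing steps at each position, followed by one doubling step. We use $\log_2K$ rounds, so there are $O(L^4)$ layers and the last has $k$ nodes. For $0<\lambda<1$, let $P_\ell$ assign to each node of layer $\ell$ the average of the values at its first and second parents, with weights $1-\lambda$ and $\lambda$.

**Lemma 4.3.** *Let $\min(\lambda,1-\lambda)\gtrsim1/L$. Suppose $\tau^\ell=P_\ell\tau^{\ell-1}+\zeta^\ell$ for $\ell\ge1$, and that $\tau$ sums to zero on the last layer. For $\phi\in\mathbb R$ put $E=\|\tau^0-\phi\mathbf 1\|_1+\sum_\ell\|\zeta^\ell\|_1$. Then $\|\tau^\ell\|_1\le5E$ for all $\ell$, and $g|\phi|\le6E$.*

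### 4.4 The basis

To *join* $i$ and $j$ means to put $ij$ into $B$. The heavy columns belong to every frame below. All other chosen indices are distinct.

1. **Bodies.** Create one body for each node of the network, and one root body. Body $t$ has a *frame* $p_{t1}\in C_1,\dots,p_{tm}\in C_m$. Join $p_{tc}$ and $p_{td}$ for all $c\le d$. The root frame is written $r_1,\dots,r_m$. A *satellite* of a body is a further index, joined to all $m$ members of its frame.

2. **Sensors.** For a direct arc $(c,d)$, give every non-root body a sensor of this arc as a satellite, and join that sensor to $r_c$. For a mixed arc, do this only in layer $0$.

3. **Hinges.** For a mixed arc, name its ends $c_1,c_2$ so that $\mu_{c_1}\delta_{c_1}\ge\mu_{c_2}\delta_{c_2}$. Then $c_1$ is not thin. For each body $t$ in a layer $\ell\ge1$, choose a triple $i_0,i_1,i_2$ in $C_{c_1}$, separated in some coordinate $q$. All ratios used for this arc must be within $\eta$ of one of them, denoted $\lambda$. Make $i_0,i_1,i_2$ satellites of $t$, of its first parent and of its second parent, respectively. Choose a *hinge* $v\in C_{c_2}$, which belongs to no body. Join it to $i_0,i_1,i_2$ and to the $p_{tq'}$ with $q'\notin\{c_1,q\}$.

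4. **Remaining columns.** Distribute the unused columns among the bodies of the last layer, so that each body receives total norm $O(n/k)$. Join each to the frame of its body. These columns do not count as satellites.

**Lemma 4.4.** *These choices can be made, and $B$ has $mn-\binom m2$ elements.*

**Proposition 4.5.** *The set $B$ is a basis, and $\kappa(B)\lesssim L^{15}n^2/k$.*

## 5 Comparison of the guarantees

| $m$ | 1 | 2 | 3, 4 | 5, 6 |
|---|---|---|---|---|
| best pivot basis | $\Theta(n^2)$ | $\Theta(n^2)$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| best companion basis | $\Theta(n)$ | $n^{4/3+o(1)}$ | $n^{7/5+o(1)}$ | $n^{10/7+o(1)}$ |

**Table 1.** Worst-case loss. Both rows drop the same number of products.

These results concern degree two, with all products linearized and $m$ fixed. As in [4], the basis is chosen without looking at the objective coefficients. The construction of Sect. 4 is asymptotic, and we make no claim about its practical performance. Higher degrees, growing $m$, and the removal of the $o(1)$ remain open.

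## A Appendix: Proofs

### A.1 Proofs for Sect. 2

**Proof of Prop. 2.2.** Write $x_i=\bar x_i+h_i\xi_i$. The McCormick inequalities of $ij$ read

$$-(1\pm\xi_i)(1\pm\xi_j)\le z_{ij}\le(1\pm\xi_i)(1\mp\xi_j).$$

The two upper bounds are nonnegative and have product at most $1$, so $z_{ij}\le1$. Likewise $z_{ij}\ge-1$. This gives both error bounds.

At $x=\bar x$ the inequalities say exactly $|z_{ij}|\le1$. So if $A\bar x=b$, every $z$ admitted in Def. 2.1 occurs in rRLT-C, and every solution of (3) with $|z|=1$ occurs in the full relaxation. Choose $ij$ and a sign with $\pm z_{ij}=-\kappa(B)$. The linearized objective then takes the value $-\kappa(B)h_ih_j$, whereas the McCormick inequalities of $ij$ bound it below by $-h_ih_j$. □

**Proof of Prop. 2.4.** The solutions of $\sum_ja_j\xi_j=0$ are $\xi=P\xi'$, where $\xi'=(\xi_j)_{j\notin I}$. Those of (3) are $Pz'P^\top$ with $z'$ symmetric, so $B_I$ is a basis. Let $P_i$ denote row $i$ of $P$. If $|z'|\le1$, then $|z_{ij}|\le\|P_i\|_1\|P_j\|_1$, with equality for $i=j$ at a suitable rank-one sign matrix $z'$. Hence $\kappa(B_I)=\max_i\|P_i\|_1^2$.

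If $I$ maximizes the absolute determinant of $(a_i)_{i\in I}$, Cramer's rule gives $|P|\le1$, so the loss is at most $(n-m)^2$. For the equations $\xi_1+\dots+\xi_{n-m+1}=0$ and $\xi_j=0$ $(j>n-m+1)$, every $I$ gives a row of $n-m$ entries $-1$. □

**Proof of Lemma 2.6.** For a basis $B$, solve (3) as $z_J=\sum_{J'\in N}T_{JJ'}z_{J'}$ for $J\in B$. Put $R=\max_J\sum_{J'}|T_{JJ'}|$, so that $\kappa(B)=\max(1,R)$. The strain vectors form the row space of (3). Thus $s_B$ is arbitrary and $s_N=-T^\top s_B$. The best constant in $\|s\|_1\le C\|s_B\|_1$ is therefore $1+R$, which lies between $\kappa(B)$ and $2\kappa(B)$.

Finally, any set satisfying such an inequality indexes columns of full rank. It is a basis if its size equals the rank. □

**Proof of Thm. 2.3.** For $m=1$, scale so that $\sum_j|a_j|=n$. Call $i$ large if $|a_i|\ge1/2$, and small otherwise. The small columns have less total norm than the large ones. We may therefore assign each small $j$ in turn to a large $i$ whose assigned norm is still at most $|a_i|$. At the end, the norm assigned to $i$ is at most $2|a_i|$.

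Let $B$ consist of the pairs $ii$ with $i$ large and the assigned pairs $ij$. Then

$$|u_i|\le2|s_{ii}|,\qquad|u_j|\le2|s_{ij}|+|u_i||a_j|/|a_i|.$$

Hence $\|s\|_1\le n\sum_i|u_i|\le6n\|s_B\|_1$, and Lemma 2.6 gives $\kappa(B)\le6n$.

For the lower bound take all $a_j=1$, any basis $B$, and $u$ such that $s_B$ is a unit vector. Some $i$ has $|u_i|\ge1/2$. There are $\lfloor(n-1)/2\rfloor$ edge-disjoint triangles $ijj'$, and each satisfies $2u_i=s_{ij}+s_{ij'}-s_{jj'}$. Thus $2\kappa(B)\ge\|s\|_1\ge(n-2)/2$.

For $m\ge2$, the lower bound follows from Prop. 3.3 by taking the largest admissible $g$ and appending zero columns. This only adds to (3) equations in new variables, so it cannot decrease the best loss. The upper bound follows from Prop. 4.5, since $k\asymp n^{(1-\theta)(D+1)/(2D+1)}$. Bounded values of $n$ are covered by $1\le\kappa_m(n)\le n^2$. □

### A.2 Proofs for Sect. 3

**Proof of Lemma 3.1.** We first prove a discrete analogue of Korn's inequality: for every $u$ there is a skew-symmetric $S$ with

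$$\sum_i|u_i-Sa_i|\lesssim\|s\|_1/n.\tag{6}$$

In each cluster choose $p_c$ with $\sum_i|s_{ip_c}|\le2\|s\|_1/\nu$. The $a_{p_c}$ are close to the standard basis, so we can define a matrix $T$ by $\langle Ty,a_{p_c}\rangle=-\langle u_{p_c},y\rangle$ for all $y$ and $c$. Then $|\langle u_i-Ta_i,a_{p_c}\rangle|\le2|s_{ip_c}|$, whence $\sum_i|u_i-Ta_i|\lesssim\|s\|_1/n$.

It follows that the strains of the displacement $(Ta_i)$ have total absolute value $O(\|s\|_1)$. For $i\ne j$ they equal $\langle(T+T^\top)a_i,a_j\rangle$, and at least $\binom\nu2$ of them have absolute value at least $|T+T^\top|/2$. So $|T+T^\top|\lesssim\|s\|_1/n^2$, and $S=(T-T^\top)/2$ satisfies (6).

Now let $J\in B$, and choose $u$ such that $s_B$ is the unit vector at $J$. By (6) and Lemma 2.6, subtracting a rigid motion gives $\sum_i|u_i|\lesssim\kappa(B)/n$. Since $\omega_J=\sum_{J'\in B}\omega_{J'}s_{J'}=\sum_i\langle u_i,F_i\rangle$, we obtain (5). □

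**Proof of Lemma 3.2.** Let $F_i^0$ be the force obtained by replacing each $a_j$, $j\in C_d$, with $e_d$. Then

$$|F_i-F_i^0|\le K^{-1}\sum_j|\omega_{ij}|.\tag{7}$$

For $i\in C_c$, coordinate $d$ of $F_i^0$ is the sum of $\omega$ over the edges of $G_{cd}$ at $i$.

Suppose the incidence matrix of some $G_{cd}$ has dependent columns, and let $\omega$ be a dependence of minimal support. If this support meets $v$ vertices, it has at most $v+1$ edges, and each of these vertices meets at least two. Each therefore meets at most four. As $F^0=0$, (7) gives $|F_i|\le4|\omega|/K$, contradicting (5).

Hence $G_{cc}$ has at most $\nu$ edges. For $c\ne d$, the bipartite graph $G_{cd}$ is a forest, with at most $2\nu-1$ edges. These bounds sum to $mn-\binom m2$, so all are attained.

A stress on a tree $G_{cd}$ is a flow on edges oriented from $C_c$ to $C_d$, and $F^0$ records its divergence up to sign. Let a branch at a centroid have $\beta\le\nu$ vertices. Send one unit from each of them to $\beta$ distinct vertices outside the branch. Then $|\omega|\ge\beta$, and $|F_i|\le1+2\beta/K$ by (7). Now (5) gives $\beta\le\varepsilon K+2\varepsilon\beta$, so $\beta\le2\varepsilon K$. □

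**Proof of Prop. 3.3.** It suffices to show $\varepsilon\gtrsim1$ in (5), so assume $\varepsilon<1/4$. We construct a stress with $|\omega|\gtrsim K$ and all forces $O(1)$.

*Choosing a vertex.* Select a centroid in each of the $\binom m2$ trees. Of any two clusters, at least one contains a selected vertex, so at least $m-1$ distinct vertices are selected. One of them, say $r\in C_c$, is selected in at most $\lfloor m/2\rfloor$ trees. Let $Q$ be the nonempty set of labels $q$ such that $r$ is selected in $G_{cq}$. Fix $d\in Q$ and a set $I$ of $D$ labels outside $Q$.

*Spreading.* Let $q\in Q$. For each neighbour $j$ of $r$ in $G_{cq}$, let $\beta_j$ be the size of its branch. Given numbers $|\xi_j|\le2$, send $\xi_j$ units from $r$ to every vertex of that branch. By Lemma 3.2 and (7), the resulting stress has

$$F_r=\sum_j\xi_j\beta_ja_j,\qquad F_i=O(1)\quad(i\ne r).$$

Taking all $\xi_j$ equal produces $F_r=ye_q+O(|y|/K)$, for any prescribed $|y|\le\nu$.

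*Creating a large force.* Spread on $G_{cd}$. Each value of $(t_{jq})_{q\in I}$ occurs $k$ times in $C_d$. The neighbours with any one value therefore have total weight $\sum\beta_j\le2\varepsilon Kk\le\nu/2$, out of $2\nu-1$. Let $\bar t$ be the weighted mean of the $t_j$. At most one value is at distance less than $1/(2g)$ from $(\bar t_q)_{q\in I}$. Hence some $q_0\in I$ satisfies

$$\sum_j\beta_j|t_{jq_0}-\bar t_{q_0}|\ge\frac{\nu}{2Dg}.$$

Let $\xi_j$ be the sign of $t_{jq_0}-\bar t_{q_0}$, minus the weighted mean of these signs. Then $F_r=K^{-1}\sum_j\xi_j\beta_jt_j$. Its coordinate $q_0$ is at least $K/(2D)$, its coordinate $d$ is zero, and $|F_r|=O(k)$.

If $Q\ne\{d\}$, cancel the other coordinates in $Q$ by spreading. This makes an error $O(k/K)=O(g)$ at $r$. The error is $o(K)$, because this case requires $m\ge4$ and hence $D\ge2$. In either case we may scale the stress down until $|F_r|=K/(3D)$. This maximum is attained at a coordinate $q_1\notin Q$, and all other forces are $O(1)$.

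*Cancelling it.* For each $q$, add a stress on $G_{cq}$ whose $F^0$ cancels coordinate $y=F_{rq}$ of the force just obtained, as follows.

- If $q\in Q$, use spreading.
- If $q\notin Q$ and $q\ne c$, then $r$ lies in a branch at the selected centroid of $G_{cq}$. Send the flow from $r$ in equal parts to the at least $\nu$ vertices outside this branch. The edge leaving the branch carries $|y|$.
- If $q=c$, nonsingularity implies that the component of $r$ contains an odd cycle, possibly a loop. Put alternating values $\pm y$ on a path from $r$ to the cycle. Complete them with values $\pm y/2$ around the cycle, or $\pm y$ on the loop, so that $F^0$ vanishes away from $r$.

Each added stress has $\sum_j|\omega_{ij}|=O(K)$ at every vertex and $F_i^0=O(1)$ for $i\ne r$. By (7), all forces of the total stress are $O(1)$. The graph $G_{cq_1}$ was not used before this last step, and it now carries an entry of absolute value at least $K/(6D)$. □

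### A.3 Proofs for Sect. 4

**Proof of Lemma 4.1.** By John's theorem, every norm on $\mathbb R^m$ is within a factor $\sqrt m$ of a Euclidean norm. We may thus assume $\sum_j|\langle y,a_j\rangle|\asymp n|y|$ for all $y$. In particular $\sum_j|a_j|\lesssim n$.

Among the columns and the auxiliary vectors $Ke_1,\dots,Ke_m$, choose a basis of maximum absolute determinant. Call $c$ light if the auxiliary vector $Ke_c$ is chosen, and heavy otherwise. Let $R$ fix the light $e_c$ and send the chosen columns to the heavy $Ke_c$. Cramer's rule gives $|Ra_j|\le K$ and $|R|\le1$. If $y$ is supported on the light labels, then $|R^\top y|\ge|y|$. After applying $R$, we therefore have

$$|a_j|\le K,\qquad\sum_j|a_j|\lesssim n,\qquad\sum_j|\langle y,a_j\rangle|\gtrsim n|y|\quad\text{for all such }y.$$

Let $\beta>0$ be a small constant. Discard the columns of norm below $\beta$. Divide the rest into $L^{O(1)}$ classes, within which the norms agree up to a factor $2$ and the directions $a_j/|a_j|$ have diameter at most $\eta$. Discard the classes whose total norm is less than $\beta n$ divided by the number of classes.

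Altogether we have discarded norm at most $2\beta n$. So for each $y$ as above, some surviving column has $|\langle y,a_j\rangle|\gtrsim|y||a_j|$. Choose one such column for each light label, each time taking $y\ne0$ orthogonal to the previous choices. Their directions and the heavy $e_c$ form a basis with bounded condition number. This remains true for any representatives of the same classes.

For the class of label $c$, let $\mu_c$ be the larger of $1$ and its maximum norm, and start with $\delta_c=\eta$. While $\mu_c\delta_c>\eta/K$ and at least a $2^{-m}$ fraction of the class has directions of diameter at most $\delta_c/L$, pass to that subset and divide $\delta_c$ by $L$. There are $O(L/\log L)$ steps, so the final set $C_c$ has at least $n^{1-o(1)}/\mu_c$ elements.

Apply the map that fixes the heavy $e_c$ and sends the direction of one member of each light $C_c$ to $e_c$. It distorts norms, and distances between directions, by bounded factors. This gives every assertion except the one on triples.

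Suppose $c$ is not thin and half of $C_c$ contains no triple with both gaps at least $\beta'\delta_c/L$. In each coordinate $q\ne c$, this half is covered by two intervals of that length. One of the resulting $2^{m-1}$ boxes contains a $2^{-m}$ fraction of $C_c$. For a small constant $\beta'$, this contradicts the stopping rule. □

**Proof of Lemma 4.2.** Choose the indices of the $\bar a_\pi$ independently and uniformly. Fix $\pi=(c,d)$ and condition on the other choices. Let $U'$ be spanned by the generators of $U_c$ other than $\bar a_\pi$. Let $V$ be spanned by $e_c$ and the $e_q$ such that $(q,c)$ is an arc. Then $\dim V\le D$, and $\mathbb R^m=U'\oplus\mathbb Re_d\oplus V$ with bounded projections.

Modulo $U'$, each $\hat a_j$ with $j\in C_d$ is a bounded multiple of $e_d+v_j$, where $v_j\in V$ and $|v_j|\lesssim\delta_d$. Partition this range into $O(\max(1,\delta_d/\rho_\pi)^D)$ cells of diameter $\rho_\pi$. All indices in the cell of $\bar a_\pi$ satisfy the required distance bound.

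The probability that this cell has fewer than $n_\pi$ indices is at most $n_\pi$ times the number of cells, divided by the size of $C_d$. A direct arc has $\delta_d/\rho_\pi\le g/\mu_d$, and hence $O(K/\mu_d)$ cells. A mixed arc has $O(K)$ cells, and $\mu_d\le K$. In both cases the probability is $O(L^5kK/n^{1-\theta/2})=o(1)$. A union bound over the arcs completes the proof. □

**Proof of Lemma 4.3.** Each $P_\ell$ preserves constants and means. The mean of $\tau^\ell$ is thus minus the sum of the means of the later $\zeta^{\ell'}$. Since the widths do not decrease, the constant part of $\tau^\ell$ has $1$-norm at most $E$.

A mixing step has operator $1$-norm $1$, and a doubling step has norm $2$. The $L^2$ steps at one position differ in norm by at most $|1-2\lambda|^{L^2}=e^{-\Omega(L)}$ from exact averaging over that bit. The mixing steps of a whole round therefore have norm at most $1/2$ on vectors of mean zero. It follows that every product of consecutive $P_\ell$ has norm at most $2$ on such vectors.

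Subtracting the mean at most doubles a $1$-norm, so the mean-zero part of $\tau^\ell$ has norm at most $4E$. Finally, $g|\phi|\le\|\tau^0\|_1+E$. □

**Proof of Lemma 4.4.** Steps 1–3 use $O(kL^4)$ indices, and each light cluster has at least $n^{\theta/2}k$. First choose the $O(g)$ sensors of the mixed arcs, and then those of the direct arcs. Lemma 4.2 supplies enough of both.

In a light cluster that is not thin, Lemma 4.1 lets us extract disjoint unused separated triples covering a constant fraction of the cluster. An $\Omega(\eta)$ fraction of them have ratios in one interval of length $\eta$, and we keep as many as needed. Then choose the frames and hinges. In step 4, assign each column to the least loaded body. The loads are $O(n/k+K)=O(n/k)$.

Suppose there are $m_0$ heavy and $m_1$ light labels. There are $\binom{m_0+1}2$ pairs among the heavy columns. Each frame adds $m_1$ indices and $mm_1-\binom{m_1}2$ pairs. Every other index adds $m$ pairs, with one extra pair for each sensor or hinge. These extras number $\binom{m_1}2$ per non-root body. The total is

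$$\binom{m_0+1}2+m(n-m_0)-\binom{m_1}2=mn-\binom m2.\qquad\square$$

**Proof of Prop. 4.5.** Let $u$ be a displacement and $\sigma=\|s_B\|_1$. We show that, after subtracting a rigid motion,

$$\sum_i|u_i|\lesssim L^{15}(n/k)\sigma.\tag{8}$$

Since $\|s\|_1\lesssim\sum_i|u_i|\sum_j|a_j|$, Lemmas 2.6 and 4.4 then give the result.

*Normalization.* On the clusters put $\hat u_i=u_i/\alpha_i$ and $\hat s_{ij}=s_{ij}/(\alpha_i\alpha_j)$. For distinct $i\in C_c$ and $j\in C_d$,

$$\hat u_{id}+\hat u_{jc}=\hat s_{ij}+O(\delta_d|\hat u_i|+\delta_c|\hat u_j|),\qquad\hat u_{ic}=\hat s_{ii}+O(\delta_c|\hat u_i|).\tag{9}$$

For an arc $\pi=(c,d)$, the *signal* $\tau_t^\pi$ of body $t$ is coordinate $d$ of $\hat u_{p_{tc}}$. Subtract a rigid motion so that:

- each signal has mean zero on the last layer;
- for heavy $c$, coordinate $d$ of $\hat u_{r_c}$ vanishes whenever $d$ is light, or heavy with $d>c$.

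There is one condition for each pair of distinct labels. A rigid motion $S$ changes the corresponding quantity by $S_{dc}+O(\eta|S|)$, so the conditions can be met.

Let $y_t$ be the largest $|\hat u_i|$ over the frame and satellites of $t$. Let $\sigma_t$ be the sum of $|\hat s_J|$ over the pairs of $B$ among these indices. Apply (9) first to the frame and then to the satellites, and absorb the terms $O(\eta y_t)$. This gives

$$y_t\lesssim\sum_\pi|\tau_t^\pi|+\sigma_t,\qquad\sum_t\sigma_t\lesssim L^4\sigma.\tag{10}$$

The second bound holds because only pairs of heavy columns lie in several bodies, and they have $|\hat s_J|=|s_J|/K^2\le|s_J|/k$.

For $\pi=(c,d)$ put $\phi_\pi=\langle\hat u_{r_c},\bar a_\pi\rangle$. Let $\Phi$ be the largest of the $|\phi_\pi|$ and of the $|\hat u_{r_c,q}|$ with $c$ light and $q$ heavy, or zero if there are none. By (9), heavy columns have $|\hat u_{r_q}|\lesssim\sigma/K^2$. The pair $r_cr_q$ then gives

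$$|\hat u_{r_c,q}|\lesssim\sigma/K\le\sigma/g\qquad(c\text{ light},\ q\text{ heavy}).\tag{11}$$

Define

$$X=\sigma+\sum_ty_t+g\Phi,\qquad E_\pi=\frac{\sigma}{\mu_c\mu_d}+(\delta_c+\delta_d)X,$$

where the sum includes the root body. Note that $E_\pi\le\sigma+2\eta X$.

Fix an arc $\pi=(c,d)$ and omit the superscript. We write $\approx$ for a family of equations, indexed by non-root bodies, whose errors have absolute sum $O(E_\pi)$. By (9), a satellite $i$ of $t$ satisfies

$$\hat u_{ic}\approx-\tau_t\quad(i\in C_d),\qquad\hat u_{id}\approx\tau_t\quad(i\in C_c).\tag{12}$$

*Sensors.* If $j$ is the sensor of $t$, the pair $r_cj$ and (12) give $\tau_t\approx\langle\hat u_{r_c},\hat a_j\rangle$. The orthogonal projection of $\hat a_j-\bar a_\pi$ onto $U_c$ has coefficients $O(\delta_d)$ in the generators of $U_c$. The remainder has norm $O(\rho_\pi)$. Hence

$$\tau_t\approx\phi_\pi+O(\delta_d\Phi+\rho_\pi X).\tag{13}$$

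*Direct arcs.* Here $k\delta_d\le g\eta$ and $k\rho_\pi=\eta$. Summing (13) over the non-root bodies gives $\sum_t|\tau_t-\phi_\pi|\lesssim\sigma+L^4\eta X$. The last layer has mean zero, so $k|\phi_\pi|$ obeys the same bound. Therefore

$$\sum_{t\ne\mathrm{root}}|\tau_t|+g|\phi_\pi|\lesssim L^4\sigma+L^8\eta X.\tag{14}$$

*Mixed arcs.* Here (13) gives $\|\tau^0-\phi_\pi\mathbf 1\|_1\lesssim E_\pi$. Consider the hinge $v$ of a body $t$ with parents $t_1,t_2$, in the notation of step 3. Put $\Delta=\hat a_{i_2q}-\hat a_{i_1q}\gtrsim\delta_{c_1}/L$, and consider the vectors

$$\hat a_{i_1},\qquad(\hat a_{i_2}-\hat a_{i_1})/\Delta,\qquad\hat a_{p_{tq'}}\quad(q'\ne c_1,q).\tag{15}$$

The middle one has coordinate $q$ equal to $1$ and norm $O(L)$. The others are within $O(\eta)$ of the unit vectors other than $e_q$. They thus form a matrix whose inverse has norm $O(L)$.

The vector $R=\hat a_{i_0}-(1-\lambda')\hat a_{i_1}-\lambda'\hat a_{i_2}$ has norm $O(\delta_{c_1})$ and vanishes in coordinates $c_1$ and $q$. So $R-\sum_{q'}R_{q'}\hat a_{p_{tq'}}=O(\eta\delta_{c_1})$. Expanding this remainder in the basis (15), we obtain

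$$\hat a_{i_0}=\lambda_1\hat a_{i_1}+\lambda_2\hat a_{i_2}+\sum_{q'\ne c_1,q}O(\delta_{c_1})\,\hat a_{p_{tq'}},\tag{16}$$

where $\lambda_1=1-\lambda+O(L^2\eta)$ and $\lambda_2=\lambda+O(L^2\eta)$.

For each neighbour $i$ of $v$ put

$$\chi_i=\langle\hat u_v,\hat a_i\rangle=\hat s_{iv}-\langle\hat u_i,\hat a_v\rangle.$$

By (12), $(\chi_{i_0},\chi_{i_1},\chi_{i_2})\approx\pm(\tau_t,\tau_{t_1},\tau_{t_2})$, with one sign for the whole arc. The values $|\chi_{p_{tq'}}|$ sum to $O(X)$ over all hinges of the arc. Taking the inner product of (16) with $\hat u_v$ gives $\tau_t\approx\lambda_1\tau_{t_1}+\lambda_2\tau_{t_2}$.

Each body is a parent at most four times. Lemma 4.3 therefore applies with $E\lesssim E_\pi+L^2\eta\sum_\ell\|\tau^\ell\|_1$. Sum its conclusion over the $O(L^4)$ layers, and absorb the last term using $L^6\eta=o(1)$:

$$\sum_{t\ne\mathrm{root}}|\tau_t|+g|\phi_\pi|\lesssim L^4E_\pi.\tag{17}$$

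*Closing the estimate.* The signals of the root body are $\phi_\pi+O(\eta X)$. Combining this with (10), (11), (14) and (17) yields $X\lesssim L^4\sigma+L^8\eta X$. Since $L^8\eta=1/L$, we conclude that $X\lesssim L^4\sigma$.

It remains to bound the three contributions to (8). Frames and satellites contribute $O(KX)$.

A column $j$ attached to $t$ in step 4 satisfies $|u_j|\lesssim\sum_c|s_{jp_{tc}}|+y_t|a_j|$. These columns contribute $O(\sigma+(n/k)X)$.

For the hinges of a mixed arc, the basis (15) and the bound (17) give $\sum_v|\hat u_v|\lesssim L^6E_\pi/\delta_{c_1}+LX$. The label $c_1$ is not thin, and $\mu_{c_2}\delta_{c_2}\le\mu_{c_1}\delta_{c_1}$. Hence

$$\frac{\mu_{c_2}E_\pi}{\delta_{c_1}}\le\frac{\sigma}{\mu_{c_1}\delta_{c_1}}+(\mu_{c_1}+\mu_{c_2})X\le\frac{K\sigma}{\eta}+2KX\lesssim L^9K\sigma.$$

As $|u_v|\asymp\mu_{c_2}|\hat u_v|$, the hinges contribute $O(L^{15}K\sigma)$. Since $K\le n/k$, this proves (8). □
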